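# An Integral Test for Identifying Volatility Jump Activity from an Option Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the European option prices at a single date, known without error for all strikes and maturities, determine if volatility jumps are of finite variation. The log-price is an Itô semimartingale whose coefficients satisfy moment and regularity conditions. Its jumps are summable and arrive with a stochastic intensity relative to a fixed Lévy measure $\Pi$. For $0<\beta<2$, we show that the prices decide whether the spot Lévy measure of the variance integrates $|z|^\beta\wedge1$, provided that $\int_{|y|<1/2}(\log 1/|y|)^{-\beta}\,\Pi(dy)<\infty$. The condition is also necessary if $\Pi$ has a density that is monotone on each half-line and decays at most exponentially. When it fails, we construct a model in which an external switch changes the answer without moving any option price. Variance gamma price jumps are critical: the surface then determines the Blumenthal–Getoor index of volatility whenever it exceeds one, but not whether volatility jumps are of finite variation.

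## 1. Introduction

Exchanges now list short-dated options for many strikes and expirations, so a whole surface of prices is available at each instant. Let $x$ be the log-price of an asset, with zero interest rate and dividends. Write $O_{t,T}(k)$ for the time-$t$ price of the out-of-the-money European option with log-strike $k$ and expiration $t+T$. By Carr and Madan (2001), the surface gives the risk-neutral conditional characteristic function

$$
\mathcal L_t(T,\xi):=\mathbb E_t[e^{i\xi(x_{t+T}-x_t)}]=1-(\xi^2+i\xi)e^{-x_t}\int_{\mathbb R}e^{(i\xi-1)(k-x_t)}O_{t,T}(k)\,dk. \tag{1.1}
$$

Several spot quantities can be recovered from the prices at one date by letting $T\downarrow0$. They include the variance (Todorov, 2019), the Lévy density of price jumps (Qin and Todorov, 2019) and the leverage (Todorov, 2021). For the jumps of volatility, Chong and Todorov (2023) take another route. They expand the high-frequency increments of (1.1) in $t$ and use them to test finite against infinite variation, allowing for summable price jumps.

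The goal of this paper is to find out when the time series is needed. Is the activity of volatility jumps already contained in today's option prices?

The answer depends on the small jumps of the price. Suppose that they arrive with a stochastic intensity relative to a Lévy measure $\Pi$, and put

$$
I(\beta)=\int_{0<|y|<1/2}\Bigl(\log\frac1{|y|}\Bigr)^{-\beta}\,\Pi(dy),\qquad 0<\beta<2. \tag{1.2}
$$

Under the regularity conditions of Assumption 1 below, one surface decides whether the spot Lévy measure of the variance integrates $|z|^\beta\wedge1$ if $I(\beta)<\infty$. For $\Pi$ with a monotone density that decays at most exponentially, it does so only if $I(\beta)<\infty$. The case $\beta=1$ is the question of finite variation.

The boundary lies among price jumps of Blumenthal–Getoor index zero. With tempered stable price jumps of any index in $(0,1)$, the surface cannot even distinguish finitely many volatility jumps from volatility jumps of index close to $2$.

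The logarithm has a simple explanation. A price jump of size $y$ conceals a simultaneous volatility jump at maturities $T\ll y^2$. At the remaining maturities, the unknown dynamics of the coefficients limit the precision to a power of $|y|$. Recovering a mixing distribution of Gaussian variances is exponentially ill-posed, so this precision resolves volatility jumps only down to size $1/\log(1/|y|)$. The condition $I(\beta)<\infty$ says that the unresolved jumps have finite $\beta$-variation.

Our results relate to three strands of work. First, the activity of volatility has been studied through time series of the VIX or of option prices by Todorov and Tauchen (2011), Andersen et al. (2015) and Chong and Todorov (2023). Second, higher-order expansions of (1.1) at a fixed date are given by Todorov (2021), Chong and Todorov (2022) and Bandi et al. (2026). The last paper leaves out volatility jumps because they had been found hard to distinguish from a specification with price jumps only. We are not aware of an earlier nonparametric result, positive or negative, on identifying their activity from one surface. Third, the switch in our counterexample is an unspanned factor in the sense of Collin-Dufresne and Goldstein (2002).

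The proofs borrow several ideas. Applying Itô's formula to a pricing function with frozen variance is in the spirit of Alòs (2012). The logarithmic resolution of Laplace inversion is classical (McWhirter and Pike, 1978). We use polynomial approximation for the positive result and moment matching for the negative one, as is done for nonsmooth functionals by Lepski et al. (1999) and Cai and Low (2011). Moment matching only makes option prices close. We make them equal with a local volatility correction based on Dupire (1994).

Section 2 introduces the model, and Section 3 states the expansion on which the positive result rests. Section 4 applies it to identification. Section 5 gives the counterexample and the integral test. The proofs are in Sections 6 and 7.

## 2. Model and Assumptions

We work under the risk-neutral measure on the time interval $[0,1]$, and $e^x$ is a martingale. The log-price and its spot variance $c=\sigma^2$ satisfy

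$$
\begin{aligned}
x_t&=x_0+\int_0^t\alpha_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int\gamma(\zeta)\,\mu(ds,d\zeta),\\
c_t&=c_0+\int_0^tb_s\,ds+M_t+\int_0^t\!\!\int\delta(s-,\zeta)\,\widehat\mu(ds,d\zeta).
\end{aligned}\tag{2.1}
$$

Here $W$ is a Brownian motion. The continuous martingale $M$ satisfies $d\langle M\rangle_t=v_t\,dt$ and $\sigma_t\,d\langle W,M\rangle_t=\ell_t\,dt$. The integer-valued random measure $\mu$ has compensator $\lambda(s-,\zeta)F(d\zeta)\,ds$, with $F$ $\sigma$-finite, and $\widehat\mu$ is its compensated version. All coefficients are jointly measurable, adapted and càdlàg in time.

Fix a measure $\Pi$ on $\mathbb R\setminus\{0\}$ with $\int(|y|\wedge1)\,\Pi(dy)<\infty$.

**Assumption 1.** On $\mathbb R\setminus\{0\}$, the measure $F\circ\gamma^{-1}$ is at most a constant multiple of $\Pi$. There are a random variable $K\ge1$ with moments of all orders, a function $J\in L^2(F)$, and finite $\mathcal F_t$-measurable variables $K_t$ such that the following holds.

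1. For $Y\in\{\alpha,\ell\}$, we have $dY_s=b^Y_s\,ds+dM^Y_s$, where $M^Y$ is a possibly discontinuous martingale with $d\langle M^Y\rangle_s\le K\,ds$. We write $\sigma_s\,d\langle W,M^Y\rangle_s=\kappa^Y_s\,ds$.

2. The processes $\alpha,c,b,v,\ell,b^\alpha,b^\ell,\kappa^\alpha,\kappa^\ell$ and $\lambda(\cdot,\zeta)$ are bounded by $K$ in absolute value. Moreover, $|\delta(s,\zeta)|\le KJ(\zeta)$ and $c_s+\delta(s,\zeta)\ge0$.

3. For $t\le s$, every $\zeta$ and $Y\in\{b,v,\kappa^\alpha,\kappa^\ell,\lambda(\cdot,\zeta)\}$,
$$
\mathbb E_t[(Y_s-Y_t)^2]\le K_t(s-t),\qquad \mathbb E_t[(\delta(s,\zeta)-\delta(t,\zeta))^2]\le K_t(s-t)J(\zeta)^2. \tag{2.2}
$$

Let $\mathcal M(\Pi)$ be the class of models satisfying Assumption 1. It allows for leverage, for common jumps of price and volatility, and for volatility jumps of any activity. The law of the price jumps varies over time through $\lambda$ only, as in Corollary 4.3 of Chong and Todorov (2023).

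In their terminology, $x$ is a *deep* Itô semimartingale if its coefficients are Itô semimartingales, the coefficients of these are too, and so on for a given number of layers. Assumption 1 is a short form of this requirement, with moment bounds added. Our counterexamples are deep to every order.

Let $\nu_t(dy,dz)$ be the spot Lévy measure of $(x,c)$. It is the image of $\lambda(t,\zeta)F(d\zeta)$ under $\zeta\mapsto(\gamma(\zeta),\delta(t,\zeta))$, with the origin removed. It integrates $z^2$ and is carried by $\{z\ge-c_t\}$. We are interested in

$$
V_t(\beta)=\int(|z|^\beta\wedge1)\,\nu_t(dy,dz),\qquad \beta_t=\inf\{\beta>0:V_t(\beta)<\infty\}.
$$

Thus $V_t(1)<\infty$ is the spot version of finite variation, and $\beta_t$ is the spot Blumenthal–Getoor index of the variance.

The *surface at time $t$* consists of $x_t$ and the prices $O_{t,T}(k)$ for $k\in\mathbb R$ and $0<T\le1-t$. A quantity is *determined by the surface* if, for each $t<1$, it is almost surely given by a function of the surface that is the same for all models in $\mathcal M(\Pi)$.

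## 3. The Main Expansion Theorem

Expansions of (1.1) usually keep $\xi\sqrt T$ fixed. We instead fix a large frequency $\xi$ and move along the maturities $T=2n/\xi^2$. Define

$$
A_n(\xi)=\frac{\xi^2}2e^{nc_t}\,\mathcal L_t\Bigl(\frac{2n}{\xi^2},\xi\Bigr),\qquad D_n(\xi)=\sum_{l=0}^5(-1)^{l+1}\binom5lA_{n+l}(\xi),
$$

and

$$
N(\xi)=\int(|\xi y|\wedge1)\,\Pi(dy),\qquad \omega(z)=\frac{(1-e^{-z})^5}{z}.
$$

The ratio $(1+N(\xi))/\xi$ decreases to zero as $\xi\to\infty$. The function $\omega$ is positive for $z\ne0$ and behaves like $z^4$ at the origin.

**Theorem 3.1.** *Suppose that Assumption 1 holds, and fix $t<1$. Almost surely, $\mathcal L_t(2/\xi^2,\xi)\to e^{-c_t}$ as $\xi\to\infty$. Moreover, there are a finite random variable $C_t$ and random polynomials $P_\xi$ of degree at most four such that*

$$
\Bigl|A_n(\xi)-P_\xi(n)-\int_0^n\!\!\int(e^{i\xi y-mz}-1+mz)\,\nu_t(dy,dz)\,dm\Bigr|\le C_te^{(c_t+1)n}\,\frac{1+N(\xi)}\xi \tag{3.1}
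$$

*for all integers $n\ge0$ and all $\xi\ge1$ with $2n/\xi^2\le1-t$. Consequently, if $2(n+5)/\xi^2\le1-t$, then with a larger $C_t$,*

$$
\Bigl|D_n(\xi)-\int e^{i\xi y}\,\omega(z)e^{-nz}\,\nu_t(dy,dz)\Bigr|\le C_te^{(c_t+1)n}\,\frac{1+N(\xi)}\xi. \tag{3.2}
$$

The drifts, the leverage and the volatility of volatility enter through $P_\xi$, so the fifth difference removes them. Since the bound is explicit in $n$, we can let $n$ grow like $\log\xi$. This is needed to reach the exact condition (1.2).

**Remark 3.2.** In Lemma 3.2 of Chong and Todorov (2023), volatility jumps without a price jump belong to the unspecified term $C_t(u)T$. That coefficient is described there as a polynomial in $u$. By (3.1), it also has a nonpolynomial part when such jumps are present, even after the Gaussian factor is removed. This is the part that we use.

## 4. Application to the Activity of Volatility Jumps

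By Theorem 3.1, $c_t$ and hence $D_n(\xi)$ are determined by the surface. To isolate the jumps with $|y|\lesssim\varepsilon$, we average over frequencies:

$$
B_n(\varepsilon)=\sqrt{\frac2\pi}\int_{\varepsilon^{-1/2}}^\infty\Re D_n(\xi)\;\varepsilon e^{-\varepsilon^2\xi^2/2}\,d\xi.
$$

Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. For $\beta\in(0,2)$ and $j\ge0$, define coefficients $q_{j,n}$ by

$$
Q_j(u)=\sum_nq_{j,n}u^n=s^{-4}\sum_{l=0}^j3^{-l\beta}\,\mathsf T_{3^l}(s)^4,\qquad s=e^{-c_t}(1-u). \tag{4.1}
$$

This is a polynomial of degree at most $4\cdot3^j$, because each $\mathsf T_{3^l}$ is odd. Finally, put

$$
\varepsilon_j=e^{-(16c_t+52)3^j},\qquad S_j=\sum_nq_{j,n}\bigl(B_n(\varepsilon_j)-B_n(\varepsilon_{j+1})\bigr). \tag{4.2}
$$

Choose $j_*$ such that $S_j$ involves only maturities below $1-t$ for all $j\ge j_*$.

**Theorem 4.1.** *Suppose that Assumption 1 holds, and fix $t<1$.*

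*(a) The measure $\nu_t(\{0\}\times dz)$, which governs volatility jumps without a price jump, is determined by the surface.*

*(b) If $\beta\in(0,2)$ and $I(\beta)<\infty$, then almost surely*

$$
\sum_{j\ge j_*}S_j\ \text{ converges}\quad\Longleftrightarrow\quad\int_{\{y\ne0\}}(|z|^\beta\wedge1)\,\nu_t(dy,dz)<\infty .
$$

*In particular, the surface then determines whether $V_t(\beta)<\infty$.*

Part (a) needs no condition on $I(\beta)$. Volatility jumps can therefore escape identification only by occurring together with price jumps.

## 5. Volatility Jumps That Option Prices Do Not Reveal

For the converse, we impose a shape condition. It is satisfied by the variance gamma and the finite variation tempered stable Lévy measures.

**Assumption 2.** The measure $\Pi$ has a density $f_\Pi$ that is nonincreasing in $|y|$ on each half-line, and $f_\Pi(y)\ge C^{-1}e^{-a|y|}$ for some $a,C>0$.

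Let $\beta_\Pi=\inf\{\beta\in(0,2):I(\beta)<\infty\}$, with $\inf\emptyset=2$. We work on a filtered space carrying a Brownian motion and a Poisson random measure. A *switch* is an adapted càdlàg process $w$ with values in $\{0,1\}$.

**Theorem 5.1.** *Let $\Pi$ satisfy Assumption 2, and fix $\beta\in(0,2)$ and $\lambda_0>0$. Suppose that one of the conditions in the first column of the table holds. Then to every switch $w$ one can associate a model of the form (2.1), with $x_0=0$ and $c_0=2$, and an exponential time $\rho$ of rate $\lambda_0$, with the following properties.*

*(a) The price $e^x$ is a martingale and $1/3\le c\le3$. If $w$ is constant, or is a two-state Markov chain independent of the driving noise, then the model belongs to $\mathcal M(\Pi)$ and is deep to every order.*

*(b) There is a function $\mathcal O$, the same for all switches, such that*

$$
O_{t,T}(k)=\mathcal O(T,k,x_t,c_t)\quad\text{on }\{t<\rho\},\qquad k\in\mathbb R,\ 0<T\le1-t.
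$$

*From time $\rho$ on, $x$ follows a local volatility model that is fixed at time $\rho$ and does not involve later values of $w$.*

*(c) Whenever $t<\rho$ and $1<c_t<3$, the volatility jumps behave as follows.*

| Condition | If $w_t=0$ | If $w_t=1$ |
|---|---|---|
| (i) $I(\beta)=\infty$ | $V_t(\beta)<\infty$ | $V_t(\beta)=\infty$ |
| (ii) $\beta<\beta_\Pi$ | $\beta_t<\beta$ | $\beta_t=\beta$ |
| (iii) $\liminf_{y\downarrow0}y^{1+r}f_\Pi(y)>0$ for some $r>0$ | $\nu_t(z\ne0)<\infty$ | $\beta_t=\beta$ |

*In each case, for every $t>0$, the sum $\sum_{s\le t}|\Delta c_s|^\beta$ is almost surely finite if $w\equiv0$ and almost surely infinite if $w\equiv1$.*

The equality in (b) is exact, so no option price reacts when the switch flips. The probability that $\rho$ occurs before the horizon can be made arbitrarily small. The last statement of (c) concerns paths, so it also holds under any equivalent physical measure.

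The models with $w\equiv0$ and $w\equiv1$ have the same surface at time $0$. Together with Theorem 4.1, this gives the integral test.

**Corollary 5.2.** *Let $\Pi$ satisfy Assumption 2, and let $\beta\in(0,2)$. In the class $\mathcal M(\Pi)$, the surface determines whether $V_t(\beta)<\infty$ if and only if $I(\beta)<\infty$. It also determines $\beta_t\vee\beta_\Pi$, and here $\beta_\Pi$ cannot be replaced by a smaller nonnegative number.*

For the second statement, apply Theorem 4.1 to all rational $\beta\in(\beta_\Pi,2)$ and use case (ii) of Theorem 5.1.

For variance gamma jumps, $f_\Pi(y)\asymp1/|y|$ near zero, so $I(\beta)<\infty$ exactly when $\beta>1$. The surface thus determines $\beta_t\vee1$, but not whether $V_t(1)$ is finite. Dividing the density near zero by any positive power of $\log(1/|y|)$ makes the latter question decidable.

**Remark 5.3.** These are identification results for error-free prices, and we do not propose (4.2) as an estimator. Theorem 5.1 is consistent with the test of Chong and Todorov (2023), because the path of surfaces reveals the path of $c$. It shows that, when $I(1)=\infty$, no cross-section can replace the time series, however rich and precise it is.

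## 6. Proofs for Sections 3 and 4

**Proof of Theorem 3.1.** We compute $\mathcal L_t$ from a regular conditional law of the path of $x$. By right-continuity, it then suffices to prove the bounds almost surely for rational $\xi$.

In this proof $n\ge0$ is real, $T=2n/\xi^2$ and $N=N(\xi)$. We write $O(a)$ for a quantity bounded by $C(1+n)^{C_0}a$. Here $C_0$ is an absolute constant, and $C$ is a finite $\mathcal F_t$-measurable variable that does not depend on $n$, $\xi$ or the running time. Thus $T=O(\xi^{-2})$ and $N=O(\xi)$. By Assumption 1, the first bound in (2.2) also holds for $c$, $\alpha$ and $\ell$, with a larger $K_t$.

*Step 1: An exact identity.* For $s\in[t,t+T]$, let

$$
m_s=\tfrac12\xi^2(t+T-s)\in[0,n],\qquad Z_s=\exp\bigl(i\xi(x_s-x_t)-m_sc_s\bigr).
$$

Then $|Z|\le1$, $Z_t=e^{-nc_t}$ and $\mathbb E_t[Z_{t+T}]=\mathcal L_t(T,\xi)$. In Itô's formula the two terms $\pm\frac12\xi^2c_s$ cancel, and we obtain

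$$
\mathbb E_t[Z_s]=Z_t+\int_t^s\mathbb E_t\bigl[i\xi Z_r(\alpha_r-m_r\ell_r)+e^{i\xi(x_r-x_t)}\Phi_r(m_r)\bigr]dr, \tag{6.1}
$$

where

$$
\Phi_r(m)=e^{-mc_r}\Bigl(-mb_r+\tfrac12m^2v_r+\int(e^{i\xi y-mz}-1+mz)\,\nu_r(dy,dz)\Bigr).
$$

The local martingale part is a martingale because $Z$ is bounded and, as we now check, its drift is integrable.

Write

$$
e^{-mc}(e^{i\xi y-mz}-1+mz)=(e^{i\xi y}-1)e^{-m(c+z)}+h(c,z),
$$

with $h(c,z)=e^{-m(c+z)}-e^{-mc}+mze^{-mc}$. On the convex set $\{c\ge0,\ c+z\ge0\}$, the function $e^{-m(c+z)}$ is bounded by $1$ and is $m$-Lipschitz in each variable. On the same set,

$$
|h|\le\tfrac12m^2z^2,\qquad|\partial_ch|\le\tfrac12m^3z^2,\qquad|\partial_zh|\le m^2|z|.
$$

We also have $|e^{i\xi y}-1|\le2(|\xi y|\wedge1)$ and $\int(|\xi\gamma|\wedge1)(1+J)\,dF=O(1+N)$. Assumption 1 and the Cauchy–Schwarz inequality now give, for $0\le m\le n$,

$$
|\Phi_s(m)|\le K^3\,O(1+N),\qquad\mathbb E_t|\Phi_s(m)-\Phi_t(m)|=O\bigl((1+N)/\xi\bigr). \tag{6.2}
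$$

In particular, (6.1) yields

$$
\mathbb E_t[Z_s]=Z_t+O(1/\xi),\qquad\mathbb E_t[e^{i\xi(x_s-x_t)}]=e^{-(n-m_s)c_t}+O(1/\xi). \tag{6.3}
$$

The second formula is the first one at the terminal time, with $n$ replaced by $n-m_s$. Taking $n=1$ and $s=t+T$ proves the first claim of the theorem.

*Step 2: The term containing $\Phi$.* By (6.2), (6.3) and the substitution $m=m_s$,

$$
\int_t^{t+T}\mathbb E_t\bigl[e^{i\xi(x_s-x_t)}\Phi_s(m_s)\bigr]ds=\frac{2Z_t}{\xi^2}\int_0^ne^{mc_t}\Phi_t(m)\,dm+O\Bigl(\frac{1+N}{\xi^3}\Bigr). \tag{6.4}
$$

*Step 3: The drift and leverage term.* By (2.2) and (6.3),

$$
\mathbb E_t[Z_rY_r]=Z_tY_t+O(1/\xi),\qquad Y\in\{\alpha,\ell,\kappa^\alpha,\kappa^\ell\}. \tag{6.5}
$$

Inserting this into (6.1) gives

$$
\mathbb E_t[Z_s]=Z_t\Bigl(1+i\xi\int_t^s(\alpha_t-m_r\ell_t)\,dr\Bigr)+O\Bigl(\frac{1+N}{\xi^2}\Bigr). \tag{6.6}
$$

Next, apply the product rule to $Z_s(Y_s-Y_t)$ for $Y\in\{\alpha,\ell\}$. In expectation, the drift of $Z$ contributes $O(T^{3/2}\xi)$ and the drift of $Y$ contributes $O(T)$. Both are $O(\xi^{-2})$. The covariation equals

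$$
i\xi\int_t^sZ_r\kappa^Y_r\,dr-\int_t^sm_rZ_r\,d\langle M,M^Y\rangle_r+\sum_{t<r\le s}\Delta Z_r\,\Delta Y_r .
$$

The second term has expectation $O(T)$ by the Kunita–Watanabe inequality. Since $|\Delta Z|\le2(|\xi\Delta x|\wedge1)+n|\Delta c|$, the third has expectation $O(T\sqrt{1+N})$ by the Cauchy–Schwarz inequality. Using (6.5) for the first term, we get

$$
\mathbb E_t[Z_s(Y_s-Y_t)]=i\xi(s-t)Z_t\kappa^Y_t+O\bigl((1+N)/\xi^2\bigr). \tag{6.7}
$$

By (6.6) and (6.7), the integral $\int_t^{t+T}\mathbb E_t[i\xi Z_s(\alpha_s-m_s\ell_s)]\,ds$ equals $Z_t$ times

$$
i\xi\int_t^{t+T}\Bigl\{(\alpha_t-m_s\ell_t)\Bigl(1+i\xi\int_t^s(\alpha_t-m_r\ell_t)\,dr\Bigr)+i\xi(s-t)(\kappa^\alpha_t-m_s\kappa^\ell_t)\Bigr\}ds,
$$

up to $O((1+N)/\xi^3)$. Substitute $m=m_s$, so that $s-t=2(n-m)/\xi^2$. For fixed $\xi$, the last display is then seen to be a polynomial in $n$ of degree at most four.

*Step 4: Conclusion.* Combine Steps 2 and 3 in (6.1) and multiply by $\xi^2e^{nc_t}/2$. The terms with $b_t$ and $v_t$ are polynomials in $n$ of degrees two and three. Since $(1+n)^{C_0}\le Ce^n$, we obtain (3.1).

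The fifth difference defining $D_n$ annihilates polynomials of degree at most four. It maps $\int_0^ne^{-mz}dm=(1-e^{-nz})/z$ to $\omega(z)e^{-nz}$. This proves (3.2). ∎

**Proof of Theorem 4.1.** We argue pathwise, with constants that may depend on $t$ and on the path. On $[-c_t,\infty)$, we have $\omega(z)e^{-nz}\le Cz^2e^{nc_t}$. Moreover,

$$
\sqrt{\frac2\pi}\int_0^\infty\cos(\xi y)\,\varepsilon e^{-\varepsilon^2\xi^2/2}\,d\xi=e^{-y^2/(2\varepsilon^2)},
$$

and the range $\xi<\varepsilon^{-1/2}$ has weight at most $\sqrt\varepsilon$. Hence (3.2) implies

$$
\Bigl|B_n(\varepsilon)-\int e^{-y^2/(2\varepsilon^2)}\omega(z)e^{-nz}\,\nu_t(dy,dz)\Bigr|\le Ce^{(c_t+1)n}\sqrt\varepsilon\,\bigl(1+N(\varepsilon^{-1/2})\bigr). \tag{6.8}
$$

(a) As $\varepsilon\to0$, (6.8) shows that $B_n(\varepsilon)\to\int e^{-nz}\omega(z)\,\nu_t(\{0\}\times dz)$. These limits are the moments of a finite measure in the variable $e^{-z}\in(0,e^{c_t}]$. A finite measure on a bounded interval is determined by its moments. Since $\omega(z)>0$ for $z\ne0$, part (a) follows.

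(b) *Step 1: The approximation error.* If $I(\beta)<\infty$, then $\int(|y|^{1/2}\wedge1)\,\Pi(dy)<\infty$, so $N(\xi)\le C\xi^{1/2}$. The right-hand side of (6.8) is therefore at most $Ce^{(c_t+1)n}\varepsilon^{1/4}$.

By the Chebyshev recurrence, the absolute values of the coefficients of $\mathsf T_d$ sum to at most $3^d$. Substituting $s=e^{-c_t}(1-u)$ costs a factor of at most $2^d$. Thus

$$
\sum_n|q_{j,n}|\le(j+1)6^{4\cdot3^j}\le e^{8\cdot3^j}.
$$

Put

$$
\chi_j(y)=e^{-y^2/(2\varepsilon_j^2)}-e^{-y^2/(2\varepsilon_{j+1}^2)},\qquad\bar S_j=\int\chi_j(y)\,\omega(z)\,Q_j(e^{-z})\,\nu_t(dy,dz).
$$

Both quantities are nonnegative. By the choice of $\varepsilon_j$,

$$
|S_j-\bar S_j|\le C\exp\bigl(3^j[8+4(c_t+1)-(4c_t+13)]\bigr)=Ce^{-3^j}.
$$

It remains to decide when $\sum_j\bar S_j<\infty$.

*Step 2: Bounds on the polynomials.* For $z\ge-c_t$, the number $s=e^{-c_t}(1-e^{-z})$ lies in $[-1,1]$. For odd $d$, we have $|\mathsf T_d(s)|=|\sin(d\arcsin s)|\le1\wedge d|s|$. Therefore

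$$
s^4Q_j(e^{-z})\le\sum_{l\ge0}3^{-l\beta}(1\wedge3^l|s|)^4\le C|s|^\beta.
$$

If $|s|\ge3^{-j}$, choose $l\le j$ with $3^l|s|\in(1/3,1]$. Then $3^l\arcsin|s|\in(1/3,\pi/2]$, and the $l$th term of (4.1) alone gives

$$
s^4Q_j(e^{-z})\ge\sin^4(1/3)\,|s|^\beta .
$$

Let $\Upsilon(z)=|s|^\beta(1-e^{-z})/z$. Since $\omega(z)=e^{4c_t}s^4(1-e^{-z})/z$, and $\Upsilon(z)\le C3^{-j\beta}$ when $|s|<3^{-j}$, we conclude that

$$
\omega(z)Q_j(e^{-z})\le C\,\Upsilon(z),\qquad\Upsilon(z)\le C\,\omega(z)Q_j(e^{-z})+C3^{-j\beta}. \tag{6.9}
$$

On $[-c_t,\infty)$, we also have $\Upsilon(z)\le C(|z|^\beta\wedge1)$, and $\Upsilon(z)\ge C^{-1}|z|^\beta$ if $|z|\le1$.

*Step 3: Summation.* The sum $\sum_{j\ge j_*}\chi_j(y)$ equals $\mathbf 1_{\{y\ne0\}}e^{-y^2/(2\varepsilon_{j_*}^2)}$. By the first inequality in (6.9), $\sum_j\bar S_j$ is finite if the integral in (b) is finite.

For the converse, the second inequality in (6.9) gives

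$$
\int_{\{y\ne0\}}e^{-y^2/(2\varepsilon_{j_*}^2)}\,\Upsilon(z)\,\nu_t(dy,dz)\le C\sum_{j\ge j_*}\bar S_j+C\int\sum_{j\ge j_*}3^{-j\beta}\chi_j(y)\,\Pi(dy). \tag{6.10}
$$

Fix $0<|y|<1/2$, and let $j_1$ be the first $j\ge j_*$ with $\varepsilon_j^2\le|y|$. Then $3^{j_1}\ge C^{-1}\log(1/|y|)$, so the terms with $j\ge j_1-1$ in the last sum contribute at most $C(\log1/|y|)^{-\beta}$. The remaining terms, if any, contribute at most

$$
1-e^{-y^2/(2\varepsilon_{j_1-1}^2)}\le|y|/2 .
$$

For $|y|\ge1/2$, the sum is at most $1$. The last integral in (6.10) is thus finite because $I(\beta)<\infty$. Since $\nu_t$ has finite mass outside $[-1,1]^2$, the converse follows. ∎

## 7. Proof of Theorem 5.1

In cases (i) and (ii) we use a divergent integral of the form (1.2). We assume that it diverges on the positive half-line; otherwise, reflect the densities $\phi_j$ below. We may also assume that $a\ge3$ in Assumption 2.

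The construction uses positive sequences $n_j,z_j,L_j$ that satisfy, for large $j$,

$$
n_j\le2^{-j}f_\Pi(2^{-j}),\qquad z_jL_j\le1,\qquad L_j/j\to\infty,\qquad\sum_jn_jz_j^2<\infty. \tag{7.1}
$$

They are chosen in Step 6. Monotonicity of $f_\Pi$ implies $\sum_jn_j2^{-j}<\infty$, and in particular $n_j\le C2^j$.

*Step 1: Two jump measures.* Let $\psi$ be an even real Schwartz function whose Fourier transform equals $1$ on $[-1,1]$. Put $\psi_j(\eta)=L_j\psi(L_j\eta)$ and

$$
R_j(\eta)=\psi_j(\eta+z_j)+\psi_j(\eta-z_j)-2\psi_j(\eta).
$$

Since $z_jL_j\le1$, we have $|R_j(\eta)|\le Cz_j^2L_j^3(1+L_j|\eta|)^{-4}$. Hence

$$
\int|\eta|^{b}\,|R_j(\eta)|\,d\eta\le Cz_j^2L_j^{2-b},\qquad0\le b\le2. \tag{7.2}
$$

Writing $\epsilon_z$ for the Dirac mass at $z$, define the positive symmetric measures

$$
G_j^0=2\epsilon_0+R_j^+(\eta)\,d\eta,\qquad G_j^1=\epsilon_{z_j}+\epsilon_{-z_j}+R_j^-(\eta)\,d\eta.
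$$

Their difference is $(\epsilon_{z_j}+\epsilon_{-z_j}-2\epsilon_0)*(\epsilon_0-\psi_j)$, so

$$
\int e^{il\eta}\,(G_j^1-G_j^0)(d\eta)=0\qquad\text{for }|l|\le L_j. \tag{7.3}
$$

In particular, they have the same mass, which is bounded in $j$.

Let $\phi$ be a smooth probability density supported in $[1/2,1]$, and let $\phi_j(y)=2^j\phi(2^jy)$. For a large $j_0$, to be fixed in Step 3, set

$$
\Lambda^\iota(dy,d\eta)=\sum_{j\ge j_0}n_j\,\phi_j(y)\,dy\;G_j^\iota(d\eta),\qquad\iota\in\{0,1\}.
$$

These measures have the same $y$-marginal, which is at most $C\Pi$. Both integrate $|y|+\eta^2$, uniformly in $j_0$. Let $\alpha_*=\int(e^y-1)\,d\Lambda^0$.

*Step 2: The effect of exchanging the two measures.* Let $(X,Y)$ be the Lévy process with Lévy measure $\Lambda^0$ in which $X_t$ is the sum of the $y$-jumps minus $\alpha_*t$, and $Y$ is the compensated sum of the $\eta$-jumps. For $T\in[0,1]$ and $p$ in the strip $\mathbb S=\{|\Re p|\le a+1\}$, define

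$$
H(T,p,\theta)=\mathbb E\exp\Bigl(pX_T+\tfrac12(p^2-p)\int_0^T\bigl(2+\sin(\theta+Y_s)\bigr)ds\Bigr).
$$

Also define

$$
\begin{aligned}
\mathcal A^\iota h(\theta)={}&\bigl[\tfrac12(p^2-p)(2+\sin\theta)-\alpha_*p\bigr]h(\theta)\\
&+\int\bigl(e^{py}h(\theta+\eta)-h(\theta)-\eta h'(\theta)\bigr)\Lambda^\iota(dy,d\eta).
\end{aligned}
$$

**Lemma 7.1.** *The function $\Xi=(\mathcal A^1-\mathcal A^0)H$ is holomorphic in $p$. It vanishes if $T=0$ or $p\in\{0,1\}$. For all integers $k_1,k_2,k_3\ge0$, the quantity*

$$
\sup_{T\in[0,1],\ p\in\mathbb S,\ \theta\in\mathbb R}(1+|p|)^{k_3}\,\bigl|\partial_T^{k_1}\partial_\theta^{k_2}\Xi(T,p,\theta)\bigr|
$$

*is finite and tends to zero as $j_0\to\infty$.*

*Proof.* All constants in this proof are independent of $j_0$. For $|\Im\theta|\le1$, the number $2+\sin\theta$ is bounded and has real part at least $2-\cosh1>0$. Hence $\Re[(p^2-p)(2+\sin\theta)]$ is bounded above for $p\in\mathbb S$. The jumps of $X$ are bounded, so $X_T$ has all exponential moments. It follows that $H$ is bounded, holomorphic in $p$ and in $\theta$ for $|\Im\theta|<1$, and $2\pi$-periodic in $\theta$.

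The Markov property and Itô's formula give $\partial_TH=\mathcal A^0H$. By Cauchy's estimates, $\mathcal A^0$ maps bounded holomorphic functions on a horizontal strip to such functions on any narrower strip, with norm at most $C(1+|p|)^2$. Iterating, we obtain $|\partial_T^{k_1}H|\le C(1+|p|)^{2k_1}$ for $|\Im\theta|\le1/2$. The Fourier coefficients $H_l$ of $\theta\mapsto H$ therefore satisfy

$$
|\partial_T^{k_1}H_l(T,p)|\le C(1+|p|)^{2k_1}e^{-|l|/2}.
$$

From now on, write $\hat h(p)=\int e^{py}h(y)\,dy$. By (7.3) and the symmetry of $G_j^\iota$,

$$
\Xi(T,p,\theta)=\sum_{j\ge j_0}n_j\,\hat\phi_j(p)\sum_{|l|>L_j}H_l(T,p)\,e^{il\theta}\int e^{il\eta}\,(G_j^1-G_j^0)(d\eta).
$$

For every $k$, we have $|\hat\phi_j(p)|\le C_k2^{jk}(1+|p|)^{-k}$ on $\mathbb S$. With $k=2k_1+k_3$, the supremum in the lemma is at most

$$
C\sum_{j\ge j_0}2^{j(k+1)}e^{-L_j/4}.
$$

This is the tail of a convergent series, because $L_j/j\to\infty$. Finally, $H=1$ if $T=0$ or $p\in\{0,1\}$, so $\Xi$ vanishes there. ∎

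*Step 3: A local volatility correction.* Let $f(y)$ be the probability density proportional to $1/\cosh(a(y-y_0))$, with $y_0$ chosen so that $\hat f(1)=1$. Then

$$
f\le Cf_\Pi,\qquad|f^{(k)}|\le C_kf,\qquad f(x-y)\le e^{a|y|}f(x).
$$

Let $q(T,\cdot)$ be the convolution of $f$ with the $N(-T/2,T)$ distribution. It solves $\partial_Tq=\frac12(\partial_x^2+\partial_x)q$. For $T\le1$, we have $q\ge f/C$, and each derivative of $q$ is bounded by a multiple of $q$.

For imaginary $p$, our candidate for the conditional characteristic function is

$$
\Gamma(T,p,\theta)=e^{-\lambda_0T}H(T,p,\theta)+\lambda_0\int_0^Te^{-\lambda_0s}H(s,p,\theta)\,\hat q(T-s,p)\,ds.
$$

It satisfies $\Gamma(0,p,\theta)=1$ and

$$
\partial_T\Gamma=\mathcal A^0\Gamma-\lambda_0\Gamma+\lambda_0\hat q. \tag{7.4}
$$

Since $\hat q(T,p)=\hat f(p)e^{T(p^2-p)/2}$, we have $(\mathcal A^1-\mathcal A^0)\Gamma=\hat g_1+\hat f\hat g_2$, where

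$$
\hat g_1=e^{-\lambda_0T}\,\Xi(T,p,\theta),\qquad\hat g_2=\lambda_0\int_0^Te^{-\lambda_0s+(T-s)(p^2-p)/2}\,\Xi(s,p,\theta)\,ds.
$$

Both functions have all the properties listed in Lemma 7.1. As they vanish at $p=0$ and $p=1$, the functions $2\partial_T\hat g_l/(p^2-p)$, $l=1,2$, are also holomorphic. They obey the same bounds, by the maximum principle near these two points.

Invert the four transforms along the lines $\Re p=\pm(a+1)$. This gives smooth real functions $g_l$ and $\tilde g_l$ of $(T,x,\theta)$. Each of their derivatives, including that of order zero, is bounded by $e^{-(a+1)|x|}$ times a constant that tends to zero as $j_0\to\infty$.

Set $g=g_1+f*g_2$ and $\tilde g=\tilde g_1+f*\tilde g_2$. Then

$$
\hat g=(\mathcal A^1-\mathcal A^0)\Gamma,\qquad g|_{T=0}=0,\qquad\partial_Tg=\tfrac12(\partial_x^2+\partial_x)\tilde g, \tag{7.5}
$$

and every derivative of $g$ and $\tilde g$ is bounded by a multiple of $q$. We fix $j_0$ so large that $|g|\vee|\tilde g|\le\lambda_0q/4$.

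For a sign $\varsigma\in\{-1,1\}$, define

$$
q^\varsigma=q+\frac{2\varsigma}{\lambda_0}g,\qquad\Sigma^\varsigma=\frac{q+2\varsigma\tilde g/\lambda_0}{q^\varsigma}.
$$

The function $\Sigma^\varsigma(T,x,\theta)$ takes values in $[1/3,3]$ and has bounded derivatives of all orders. By (7.5),

$$
\partial_Tq^\varsigma=\tfrac12(\partial_x^2+\partial_x)(\Sigma^\varsigma q^\varsigma),\qquad q^\varsigma|_{T=0}=f.
$$

Consequently, $q^\varsigma(T,\cdot,\theta)$ is the density at time $T$ of the solution of

$$
dU_s=-\tfrac12\Sigma^\varsigma(s,U_s,\theta)\,ds+\sqrt{\Sigma^\varsigma(s,U_s,\theta)}\,dW_s,\qquad U_0\sim f. \tag{7.6}
$$

To see this, take a smooth compactly supported terminal function. The corresponding solution of the backward equation of (7.6) has bounded derivatives, and integration by parts shows that its integral against $q^\varsigma$ is constant in time.

*Step 4: The model and proof of (b).* We obtain $\mu$ by thinning a Poisson random measure with two kinds of marks.

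- Marks $(\iota,y,\eta)$ have reference measure $\Lambda^\iota(dy,d\eta)$ and intensity factor $\mathbf 1_{\{t<\rho,\ w_t=\iota\}}$.
- Marks $(\varsigma,y)$ have reference measure $\lambda_0f(y)\,dy$ for each sign and intensity factor $\mathbf 1_{\{t<\rho\}}(\frac12-\frac14\varsigma w_t)$.

Here $\rho$ is the time of the first point of the second kind. Its total rate is $\lambda_0$ for every $w$.

Let $\Theta$ be the compensated sum of the $\eta$-jumps, with $\Theta_0=0$. At every point of $\mu$, the log-price jumps by $y$. Before $\rho$, we set

$$
c_t=2+\sin\Theta_t,\qquad\alpha_t=-\tfrac12c_t-\alpha_*.
$$

After $\rho$, the process $U_s=x_{\rho+s}-x_{\rho-}$ solves the equation in (7.6), with $\theta=\Theta_\rho$ and the sign drawn at time $\rho$.

Fix an imaginary $p$ and $t<\tau\le1$, and work on $\{t<\rho\}$. Apply Itô's formula to $\mathbf 1_{\{s<\rho\}}e^{px_s}\Gamma(\tau-s,p,\Theta_s)$. By (7.4) and (7.5),

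$$
\begin{aligned}
\mathbb E_t[\mathbf 1_{\{\tau<\rho\}}e^{px_\tau}]={}&e^{px_t}\Gamma(\tau-t,p,\Theta_t)\\
&+\mathbb E_t\int_t^{\tau\wedge\rho}e^{px_s}\bigl(w_s\,\hat g(\tau-s,p,\Theta_s)-\lambda_0\hat q(\tau-s,p)\bigr)ds.
\end{aligned}
$$

On the other hand,

$$
\lambda_0\sum_{\varsigma}\bigl(\tfrac12-\tfrac14\varsigma w_s\bigr)\hat q^\varsigma=\lambda_0\hat q-w_s\hat g .
$$

Conditioning at time $\rho$ and using the compensation formula and Step 3, we obtain

$$
\mathbb E_t[\mathbf 1_{\{\rho\le\tau\}}e^{px_\tau}]=\mathbb E_t\int_t^{\tau\wedge\rho}e^{px_s}\bigl(\lambda_0\hat q(\tau-s,p)-w_s\,\hat g(\tau-s,p,\Theta_s)\bigr)ds.
$$

Adding the two identities gives

$$
\mathbb E_t[e^{p(x_\tau-x_t)}]=\Gamma(\tau-t,p,\Theta_t)\qquad\text{on }\{t<\rho\}.
$$

The function $\Gamma$ does not involve $w$. Since $(X,-Y)$ has the same law as $(X,Y)$, it is invariant under $\theta\mapsto\pi-\theta$. Being also $2\pi$-periodic, it depends on $\theta$ only through $2+\sin\theta$. This proves (b).

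*Step 5: Proof of (a).* The bounds on $c$ hold by construction. By the choice of $\alpha_*$ and $y_0$, the price $e^x$ is the stochastic exponential of a martingale. That martingale has bounded predictable quadratic variation because $a\ge3$, so $e^x$ is a martingale.

Suppose that $w$ is constant or an independent Markov chain. In the second case, add its transitions to $\mu$ as marks that move neither $x$ nor $c$. There are finitely many regimes, given by $w_t$, by whether $t<\rho$, and by $\varsigma$, and they change at bounded rates.

Consider the processes that, in each regime, are bounded smooth functions with bounded derivatives of $\Theta_t$ before $\rho$, and of $(t-\rho,x_t-x_{\rho-},\Theta_\rho)$ afterwards. This class contains $\alpha$, $c$, $\sigma$ and the intensity factors. By Itô's formula, it also contains the drift, diffusion and jump coefficients of each of its members.

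The jump coefficients and their derivatives are $O(|\eta|\wedge1)$ for marks of the first kind. They are bounded for the other marks, which have finite total mass. Hence $x$ is deep to every order, and Assumption 1 holds with constant $K$ and $K_t$. We take $J=|\eta|\wedge1$ on marks of the first kind and $J=1$ on the others.

*Step 6: Choice of the sequences and proof of (c).* For $t<\rho$, a mark of the first kind moves the variance by $\sin(\Theta_t+\eta)-\sin\Theta_t$. This is at most $|\eta|$ in absolute value. If $1<c_t<3$, then $\cos\Theta_t\ne0$, and the move is comparable to $|\eta|$ for small $\eta$. By (7.2) and $z_jL_j\le1$, we obtain for $0<b<2$:

$$
\begin{aligned}
w_t=0:&\qquad\textstyle\sum_jn_jz_j^2L_j^{2-b}<\infty\ \Longrightarrow\ V_t(b)<\infty,\\
w_t=1:&\qquad\textstyle\sum_jn_jz_j^b<\infty\ \Longleftrightarrow\ V_t(b)<\infty.
\end{aligned}\tag{7.7}
$$

If the series in the first line converges for $b=0$, then $\nu_t(z\ne0)<\infty$ when $w_t=0$.

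We use the Abel–Dini theorem: if $a_j>0$, $\sum_ja_j=\infty$ and $P_j=1+a_1+\dots+a_j$, then $\sum_ja_j/P_j^{s}$ diverges for $s=1$ and converges for $s>1$.

In cases (i) and (ii), take $n_j=2^{-j}f_\Pi(2^{-j})$. By monotonicity, $n_j\ge\Pi([2^{-j},2^{-j+1}])$. Divergence of $I(b)$ on the positive half-line therefore implies $\sum_jn_jj^{-b}=\infty$.

*Case (i).* Let $a_j=n_jj^{-\beta}$, $z_j=j^{-1}P_j^{-1/\beta}$ and $L_j=jP_j^{1/(2\beta)}$. Then

$$
\sum_jn_jz_j^\beta=\sum_j\frac{a_j}{P_j}=\infty,\qquad\sum_jn_jz_j^2L_j^{2-\beta}=\sum_j\frac{a_j}{P_j^{1+(2-\beta)/(2\beta)}}<\infty.
$$

*Case (ii).* Choose $\beta'\in(\beta,\beta_\Pi)$ and $\vartheta\in(\beta/\beta',1)$. Let $a_j=n_jj^{-\beta'}$, $z_j=(j^{\beta'}P_j)^{-1/\beta}$ and $L_j=z_j^{-\vartheta}$. Then $\sum_jn_jz_j^b<\infty$ exactly when $b>\beta$. Moreover, $z_j^2L_j^{2-b}=z_j^{2-\vartheta(2-b)}$, and this exponent exceeds $\beta$ for some $b<\beta$.

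*Case (iii).* Let $n_j=C^{-1}2^{jr}$ with $C$ large, $z_j=2^{-jr/\beta}$ and $L_j=j^2$. Then $\sum_jn_jz_j^b<\infty$ exactly when $b>\beta$, and $\sum_jn_jz_j^2L_j^2<\infty$.

In each case (7.1) holds, and the table follows from (7.7).

Finally, suppose that $w$ is constant. Before $\rho$, the process $\Theta$ is then a Lévy process. The $\beta$th powers of its absolute jumps are summable if $w\equiv0$, and are summable on no interval if $w\equiv1$. We have $|\Delta c|\le|\Delta\Theta|$ before $\rho$, and $c$ is continuous after $\rho$. Also, $|\Delta c|\ge|\Delta\Theta|/2$ until either $\rho$ occurs or $\Theta$ leaves $(-\pi/3,\pi/3)$, which takes a positive time. This proves the last statement of (c). ∎
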